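\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\err}{\mathrm{err}}
\newcommand{\agn}{\mathrm{agn}}
\newcommand{\rlz}{\mathrm{real}}
\newcommand{\pac}{\mathrm{pac}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Sample Complexity of Distributionally Robust PAC Learning under Cressie--Read Divergences}
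\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aigner-Horev, Rosenberg, and Weiss determined how many samples are needed to learn a class of VC dimension $d$ when the test distribution may lie anywhere in a Cressie--Read ball of order $k>1$ and radius $\rho\ge0$. With $k_\star=k/(k-1)$, the realizable and agnostic rates are
\[
\max\Bigl\{\frac1\eps,\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}\Bigr\}(d+\log\delta^{-1})
\qquad\text{and}\qquad
\max\Bigl\{\frac1{\eps^2},\frac{\rho^{1/(k-1)}}{\eps^{k_\star\vee2}}\Bigr\}(d+\log\delta^{-1}),
\]
the second up to a logarithmic factor. We give a short proof of this theorem. Robust risk is a concave function of ordinary error, so the required bounds on its increments follow from an elementary estimate of its values. No differentiation, clipping, or case analysis in $k$ is needed, and one application of the Cauchy--Schwarz inequality gives both the dimension term and the confidence term of the agnostic lower bound. The argument also yields a form of the rates with constants independent of $k$, and it extends to the Kullback--Leibler divergence.
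\end{abstract}

\section{Introduction}

A classifier is often deployed on a distribution other than the one it was trained on. Distributionally robust learning models this by charging the classifier its largest error over a divergence ball around the training distribution. The statistical question is how many additional samples this costs.

For the $0$--$1$-loss and the divergences of \citet{CR84}, the question was answered by \citet{ARW26}. Their proof studies the map that sends ordinary error to robust risk, and rests on two-sided estimates of the derivative of this implicitly defined map. We prove their main theorem, at full strength, from two coarser properties: the map is concave, and its inverse is known up to a factor of $\e$.

\medskip
\noindent\emph{Notation.}
Logarithms are natural, and $a\vee b$ is the larger of $a$ and $b$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $\Theta$ hide universal constants, unless a subscript names a parameter on which the constants may depend. A tilde hides logarithmic factors as well.

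\subsection{Robust PAC Learning: Problem Setup}

Let $\X$ be a measurable space, let $\Y=\{-1,1\}$, and let $\Hc$ be a nonempty class of measurable classifiers $\X\to\Y$ of VC dimension $d<\infty$. For a distribution $P$ on $\X\times\Y$, put $\err_P(g)=P\{(x,y):g(x)\ne y\}$. A convex function $f:[0,\infty)\to\mathbb R$ with $f(1)=0$ and a radius $\rho\ge0$ determine the ball
\[
\U(P)=\bigl\{P'\ll P:\ \mathbb E_P[f(dP'/dP)]\le\rho\bigr\}
\]
of probability distributions, and the \emph{robust risk} $\Risk(g;P)=\sup_{P'\in\U(P)}\err_{P'}(g)$. Except in Sections~\ref{sec:general} and~\ref{sec:KL}, $f$ is the Cressie--Read function
\[
f_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\qquad k>1.
\]
A learning rule maps a sample $S_n\sim P^n$ to a measurable classifier $\hat g$, which may lie outside $\Hc$. As in \citet{ARW26}, failure probabilities are read as outer probabilities when measurability is in doubt.

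\begin{definition}[Robust sample complexities]
Let $\eps,\delta\in(0,1)$. We denote by $\M^{\agn}_{k,\rho}(\eps,\delta;\Hc)$ the least $n\ge1$ for which some learning rule achieves, for every $P$ and with probability at least $1-\delta$,
\[
\Risk(\hat g;P)-\inf_{h\in\Hc}\Risk(h;P)\le\eps.
\]
The left-hand side is the \emph{robust excess risk}. We define $\M^{\rlz}_{k,\rho}(\eps,\delta;\Hc)$ in the same way, with $P$ restricted to \emph{realizable} distributions, those with $\err_P(h)=0$ for some $h\in\Hc$. For such $P$ the infimum above is zero.
\end{definition}

At $\rho=0$ this is classical PAC learning, and we write $\M^{\rlz}_{\pac}$ for $\M^{\rlz}_{k,0}$. Let $P_n$ be the empirical distribution, and abbreviate $p_h=\err_P(h)$ and $\hat p_h=\err_{P_n}(h)$. An \emph{ERM} minimizes $\hat p_h$ over $\Hc$, and a \emph{DRERM} minimizes $\Risk(h;P_n)$ over $\Hc$.

\subsection{Relevant Prior Results}

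It is known that the largest probability of an event over an $f$-divergence ball depends only on its nominal probability \citep{JG16,HNSS18}. The resulting one-dimensional problem and its convexity were used for robust conformal prediction by \citet{CGAD20}. For Cressie--Read balls, \citet{DN21} found the rate $n^{-1/(k_\star\vee2)}$ for estimating a robust risk. \citet{ZL23} proved upper and lower bounds for VC classes at $k=2$, with a polynomial gap between them. \citet{ARW26} closed the gap and treated every $k>1$ and $\rho\ge0$. We know of no other proof of their theorem.

We import two classical results on ordinary classification, stated here for $d\ge1$. Both are also imported by \citet{ARW26}.

\begin{fact}[Classical realizable learning]\label{fact:real}
For $\alpha,\delta\in(0,1)$,
\[
\M^{\rlz}_{\pac}(\alpha,\delta;\Hc)\lesssim\frac{d+\log(1/\delta)}{\alpha}.
\]
The reverse inequality, with $\gtrsim$, holds if $|\Hc|\ge3$, $\alpha\le1/8$, and $\delta\le1/100$.
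\end{fact}

The upper bound is due to \citet[Theorem~2 and its proof]{H16}. That paper sets aside the case $|\Hc|=2$, in which an ERM fails with probability at most $(1-\alpha)^n$. The lower bound is due to \citet{BEHW89} and \citet{EHKV89}; see \citet[Eq.~(1)]{H16}. Fact~\ref{fact:real} is the case $\rho=0$ of the realizable rate, so every proof of that rate must either cite it or reprove it.

\begin{fact}[Relative VC inequality]\label{fact:vc}
Let $n\ge d$, $\delta\in(0,1)$, and $\Gamma=d\log(2\e n/d)+\log(8/\delta)$. For every $P$, with probability at least $1-\delta$,
\[
|p_h-\hat p_h|\le2\sqrt{(p_h\vee\hat p_h)\,\Gamma/n}\qquad\text{for all }h\in\Hc.
\]
\end{fact}

This is the pair of inequalities in \citet[Theorem~5.1]{BBL05}, each taken at confidence $\delta/2$, with the shatter coefficient bounded by the Sauer--Shelah lemma.

\subsection{Main Result: Abridged Formulation}

The following is the main theorem of \citet[Section~1.3]{ARW26}. Their threshold on $\eps$ is allowed to depend on $k$, while ours is universal.

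\begin{theorem}[Robust sample complexity: abridged formulation]\label{thm:main}
Let $k>1$, $k_\star=k/(k-1)$, $\rho\ge0$, $\eps\in(0,1/200]$, and $\delta\in(0,1/100]$. If $|\Hc|\ge3$, then
\begin{align*}
\M^{\rlz}_{k,\rho}(\eps,\delta;\Hc)
&=\Theta_k\Bigl(\max\Bigl\{\frac1\eps,\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}\Bigr\}\bigl(d+\log(1/\delta)\bigr)\Bigr),\\[3pt]
\M^{\agn}_{k,\rho}(\eps,\delta;\Hc)
&=\tilde\Theta_k\Bigl(\max\Bigl\{\frac1{\eps^2},\frac{\rho^{1/(k-1)}}{\eps^{k_\star\vee2}}\Bigr\}\bigl(d+\log(1/\delta)\bigr)\Bigr).
\end{align*}
The upper bounds remain valid when $|\Hc|\le2$. Every DRERM, and in particular every ERM, attains both rates up to a logarithmic factor.
\end{theorem}

\subsubsection{Our Approach: An Overview}

Write $\Q(p)$ for the robust risk of a classifier with ordinary error $p$. We exhibit an explicit function $\psi$ such that $\Q$ reaches the level $t$ at an error between $1/(\e\psi(t))$ and $1/\psi(t)$. The realizable rate is then Fact~\ref{fact:real} at accuracy $\alpha\asymp1/\psi(\eps)$.

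Each agnostic bound comes from one chord of the concave function $\Q$. For the upper bound, the chord from the origin shows that, at level $t$, a change in $\sqrt p$ is amplified by a factor $O(t\sqrt{\psi(t)})$. Fact~\ref{fact:vc} says that $\sqrt{p_h}$ is estimated to within $2\sqrt{\Gamma/n}$. Only levels $t\ge\eps$ matter, so a sample size of order
\[
\Gamma\,\eps^{-2}\max_{\eps\le t\le1}t^2\psi(t)
\]
suffices. The maximum is attained at an endpoint. If that endpoint is $t=\eps$, the realizable lower bound already matches. If it is $t=1$, a chord ending where $\Q$ reaches $1$ shows that $\Q$ is steep enough for a standard family of noisy distributions to give the matching bound.

\medskip
\noindent\emph{Organization.}
Section~\ref{sec:EI} concerns the map $\Q$, and Section~\ref{sec:rates} the sample complexities. Proofs not given in those sections appear in Appendices~\ref{app:EI} and~\ref{app:rates}. Section~\ref{sec:compare} compares the argument with the original one and treats the KL divergence; it is not needed for Theorem~\ref{thm:main}.

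\section{Event Inflation}\label{sec:EI}

We first record what holds for every $f$-divergence, and then make the estimates specific to $f_k$.

\subsection{Event Inflation: General Divergences}\label{sec:general}

Let $K\subseteq[0,1]^2$ consist of $(0,0)$, $(1,1)$, and the pairs $(p,q)$ with $0<p<1$ and
\begin{equation}\label{eq:K}
p\,f\Bigl(\frac qp\Bigr)+(1-p)\,f\Bigl(\frac{1-q}{1-p}\Bigr)\le\rho.
\end{equation}
The \emph{event-inflation map} is $\Q(p)=\sup\{q:(p,q)\in K\}$. The following properties are standard.

\begin{proposition}\label{prop:Q}
For all $g$ and $P$, we have $\Risk(g;P)=\Q(\err_P(g))$. The map $\Q$ is concave and nondecreasing on $[0,1]$, with $\Q(0)=0$ and $p\le\Q(p)\le1$.
\end{proposition}

\begin{proof}
Let $A$ be the error set of $g$, and let $p=P(A)$. If $p\in\{0,1\}$, both sides of the identity equal $p$. Otherwise, Jensen's inequality on $A$ and on its complement gives $(p,P'(A))\in K$ for each $P'\in\U(P)$. Conversely, each $(p,q)\in K$ arises in this way from the density equal to $q/p$ on $A$ and to $(1-q)/(1-p)$ elsewhere.

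The perspective $(a,b)\mapsto af(b/a)$, given the value $0$ at the origin, is convex on the cone $\{a>0,\,b\ge0\}\cup\{(0,0)\}$. Hence $K$ is convex and $\Q$ is concave. Since $K$ contains the diagonal, $\Q(p)\ge p$. Thus the concave function $\Q$ is maximal at $p=1$, and so it is nondecreasing.
\end{proof}

In particular, every ERM is a DRERM.

\subsection{Event Inflation: Cressie--Read Divergences}

Put $\kappa=k(k-1)\rho$. For $t\in(0,1]$ and $\eps\in(0,1)$, define
\begin{equation}\label{eq:psi}
\psi(t)=\frac1t\Bigl(1+\frac\kappa t\Bigr)^{1/(k-1)},
\qquad
\Psi(\eps)=\max\Bigl\{\psi(\eps),\frac{\psi(1)}{\eps^2}\Bigr\}.
\end{equation}
The function $\psi$ is continuous and strictly decreasing, and $\psi(t)\ge1/t$. Since $t\psi(t)\asymp_k1\vee(\rho/t)^{1/(k-1)}$, these are the factors that appear in Theorem~\ref{thm:main}:
\begin{equation}\label{eq:orders}
\psi(\eps)\asymp_k\max\Bigl\{\frac1\eps,\frac{\rho^{1/(k-1)}}{\eps^{k_\star}}\Bigr\},
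\qquad
\Psi(\eps)\asymp_k\max\Bigl\{\frac1{\eps^2},\frac{\rho^{1/(k-1)}}{\eps^{k_\star\vee2}}\Bigr\}.
\end{equation}
Moreover, $(t^2\psi(t))^{k-1}=t^{k-1}+\kappa t^{k-2}$ is a convex function of $\log t$, so its maximum on $[\eps,1]$ is attained at an endpoint. That is,
\begin{equation}\label{eq:endpoint}
t^2\psi(t)\le\eps^2\Psi(\eps)\qquad\text{for }\eps\le t\le1.
\end{equation}

The next lemma says that $1/\psi$ inverts $\Q$ up to a factor of $\e$. Its proof, in Appendix~\ref{app:EI}, is an application of Bernoulli's inequality.

\begin{lemma}[Approximate inverse]\label{lem:inverse}
For every $p\in[0,1]$,
\begin{align}
p\ge\frac1{\psi(t)}&\ \Longrightarrow\ \Q(p)\ge t\ \Longrightarrow\ p\ge\frac1{\e\psi(t)}
&&(0<t\le1),\label{eq:above}\\
p\le\frac1{\e\psi(t)}&\ \Longrightarrow\ \Q(p)\le t\ \Longrightarrow\ p\le\frac1{\psi(t)}
&&(0<t<1).\label{eq:below}
\end{align}
\end{lemma}

Concavity turns this estimate of values into an estimate of increments.

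\begin{lemma}[Square-root discrepancy bound]\label{lem:disc}
Let $p,p'\in[0,1]$ and $\eps\in(0,1)$. Then
\[
\sqrt p-\sqrt{p'}\le\frac1{4\sqrt{\Psi(\eps)}}
\quad\Longrightarrow\quad
\Q(p)-\Q(p')\le\eps.
\]
\end{lemma}

\begin{proof}
We may assume that $p>p'$ and $t\coloneqq\Q(p)>\eps$. Concavity and $\Q(0)=0$ give $\Q(p')\ge tp'/p$. By \eqref{eq:above} and \eqref{eq:endpoint}, $t^2/p\le\e t^2\psi(t)\le\e\eps^2\Psi(\eps)$. Therefore
\[
\Q(p)-\Q(p')\le t\,\frac{p-p'}{p}\le\frac{2t}{\sqrt p}\bigl(\sqrt p-\sqrt{p'}\bigr)\le\frac{\sqrt\e}{2}\,\eps\le\eps.\qedhere
\]
\end{proof}

\section{Sample Complexity Analysis}\label{sec:rates}

We now state the unabridged bounds, whose proofs are in Appendix~\ref{app:rates}. Throughout, $d\ge1$ and $\eps,\delta\in(0,1)$. All constants in these bounds are universal; in particular, they do not depend on $k$.

\subsection{Uniform Deviation on the Square-Root Scale}

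Solving for $n$ in Fact~\ref{fact:vc} gives the following familiar form. For $\lambda\ge1$, put
\[
N(\lambda)=8\lambda\bigl(d\log(16\lambda)+\log(8/\delta)\bigr).
\]

\begin{lemma}\label{lem:sqrt}
If $n\ge N(\lambda)$, then with probability at least $1-\delta$, every $h\in\Hc$ satisfies $|\sqrt{p_h}-\sqrt{\hat p_h}|\le1/\sqrt\lambda$.
\end{lemma}

\subsection{Realizable Case}

By \eqref{eq:below}, robust learning to accuracy $\eps$ is ordinary learning to an accuracy of order $1/\psi(\eps)$.

\begin{theorem}[Realizable upper and lower bounds]\label{thm:real}
We have
\[
\M^{\rlz}_{k,\rho}(\eps,\delta;\Hc)\lesssim\psi(\eps)\bigl(d+\log(1/\delta)\bigr).
\]
The reverse inequality, with $\gtrsim$, holds if $|\Hc|\ge3$, $\eps\le1/8$, and $\delta\le1/100$. If $P$ is realizable and $n\ge N(\e\psi(\eps))$, then with probability at least $1-\delta$ every DRERM has robust risk at most $\eps$.
\end{theorem}

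\subsection{Agnostic Case}

Lemma~\ref{lem:sqrt} controls errors on exactly the scale that Lemma~\ref{lem:disc} requires, and together they give the upper bound.

\begin{theorem}[Agnostic upper bound]\label{thm:upper}
For every $P$ and every $n\ge N(64\Psi(\eps))$, with probability at least $1-\delta$ every DRERM has robust excess risk at most $\eps$.
\end{theorem}

\begin{theorem}[Agnostic lower bound]\label{thm:lower}
If $|\Hc|\ge3$, $\eps\le1/200$, and $\delta\le1/100$, then
\[
\M^{\agn}_{k,\rho}(\eps,\delta;\Hc)\gtrsim\Psi(\eps)\bigl(d+\log(1/\delta)\bigr).
\]
\end{theorem}

For $d\ge1$, Theorem~\ref{thm:main} follows by substituting \eqref{eq:orders} into Theorems~\ref{thm:real}--\ref{thm:lower}. The tilde hides a single factor $\log(\e\Psi(\eps))$ multiplying $d$ in the upper bound, as it does in \citet{ARW26}. If $d=0$, then $\Hc$ has one element, both sample complexities equal $1$, and the upper bounds are trivial.

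\section{Comparison with the Original Proof and the Case of KL}\label{sec:compare}

Several ingredients above are shared with \citet{ARW26}. We follow them in working with $\Q$ and in reducing the realizable case to Fact~\ref{fact:real}. Our lower bound uses their family of distributions, which is of a classical type \citep{DL95}. Inequalities similar to those behind Lemma~\ref{lem:inverse} occur within their derivative estimate, and they too find the worst error scale at an endpoint. The proofs differ in three places.

First, they obtain increments of $\Q$ through the implicit function theorem, two-sided derivative bounds, absolute continuity, and integration. Here two chords take the place of that analysis.

Second, their upper bound clips errors at the point where $\Q$ saturates, proves a clipped VC inequality, and separates deviation-dominated from error-dominated hypotheses. It then maximizes an envelope whose shape depends on whether $k<2$. Lemma~\ref{lem:disc} covers all of these cases together, because it is indexed by the robust risk $t$ rather than by the error $p$.

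Third, their agnostic lower bound uses Assouad's lemma and Pinsker's inequality for the dimension term, and a second construction with the Bretagnolle--Huber inequality for the confidence term. We get both terms from one construction and one change of measure. That step is a $\chi^2$ form of Fano's method with Hamming balls, a known technique; see \citet{CGZ16} for general results of this kind.

\begin{remark}[Removing the logarithm]\label{rem:log}
Lemma~\ref{lem:disc} applies to any learner. Let $p^\star=\inf_{h\in\Hc}p_h$ and $a=(d+\log(48/\delta))/n$. A recent preprint of \citet[Theorem~1]{MQZ26}, which assumes measurability and that the infimum is attained, gives a rule with
\[
\err_P(\hat g)\le p^\star+C\bigl(\sqrt{p^\star a}+a\bigr)
\]
with probability at least $1-\delta$, for a universal $C\ge1$. This implies $\sqrt{\err_P(\hat g)}-\sqrt{p^\star}\le C\sqrt a$. Under the same assumptions, therefore, $16C^2\Psi(\eps)(d+\log(48/\delta))$ samples suffice for robust excess risk $\eps$, which matches Theorem~\ref{thm:lower} up to a universal constant.
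\end{remark}

\subsection{The Case of KL}\label{sec:KL}

\citet[Section~4.1]{ARW26} leave open the rates for $f_1(t)=t\log t-t+1$. Our proofs cover this case once $\psi$ is replaced by its limit as $k\downarrow1$, namely
\[
\psi(t)=\e^{\rho/t}/t.
\]
This function is again continuous, strictly decreasing, and at least $1/t$. Apart from that, Theorems~\ref{thm:real}--\ref{thm:lower} use the form of $f_k$ only through \eqref{eq:endpoint} and through \eqref{eq:feasible} in Appendix~\ref{app:EI}. The former holds because $t\e^{\rho/t}$ is convex. For the latter, let $0<p<1$ and $p\le q\le1$. The constraint \eqref{eq:K} reads
\[
q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\le\rho.
\]
Its second summand is at most $0$ and at least $(1-q)\log(1-q)\ge-q$. Thus $\log(q/p)\le\rho/q$ is sufficient and $\log(q/p)\le1+\rho/q$ is necessary, which is \eqref{eq:feasible}.

Consequently, Theorems~\ref{thm:real}--\ref{thm:lower} hold for KL balls with
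\[
\psi(\eps)=\frac{\e^{\rho/\eps}}{\eps},
\qquad
\Psi(\eps)=\max\Bigl\{\frac{\e^{\rho/\eps}}{\eps},\frac{\e^{\rho}}{\eps^2}\Bigr\}.
\]
The realizable bounds match up to a universal constant. The agnostic bounds match up to a factor of order $\log(\e\Psi(\eps))\asymp\rho/\eps+\log(\e/\eps)$, which the learner of Remark~\ref{rem:log} removes under the assumptions stated there.

\appendix

\section{Supplementary Material for Section~\ref{sec:EI}}\label{app:EI}

\subsection{Proof of Lemma~\ref{lem:inverse}: Approximate Inverse}

The three statements in \eqref{eq:above} are all false at $p=0$ and all true at $p=1$, so let $0<p<1$. For $q\in[p,1]$, the constraint \eqref{eq:K} reads
\[
q\Bigl(\frac qp\Bigr)^{k-1}+\frac{(1-q)^k}{(1-p)^{k-1}}\le1+\kappa.
\]
The second summand is at most $1-q$ and at least $(1-q)^k\ge1-kq$. Hence the constraint follows from $(q/p)^{k-1}\le1+\kappa/q$, and it implies $(q/p)^{k-1}\le k+\kappa/q\le\e^{k-1}(1+\kappa/q)$. In other words,
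\begin{equation}\label{eq:feasible}
\frac1p\le\psi(q)\ \Longrightarrow\ (p,q)\in K\ \Longrightarrow\ \frac1p\le\e\psi(q).
\end{equation}
The first implication in \eqref{eq:above} is trivial if $t\le p$, and otherwise follows by taking $q=t$. For the second, take $q=\Q(p)$, which satisfies the constraint by continuity, and use $\psi(q)\le\psi(t)$.

We obtain \eqref{eq:below} from \eqref{eq:above} by contraposition. If $\Q(p)>t$, then $p\ge1/(\e\psi(\Q(p)))>1/(\e\psi(t))$. If $p>1/\psi(t)$, then $p\ge1/\psi(t')$ for some $t'\in(t,1]$, and so $\Q(p)>t$.\qed

\section{Supplementary Material for Section~\ref{sec:rates}}\label{app:rates}

\subsection{Proof of Lemma~\ref{lem:sqrt}: Uniform Deviation}

Since $n\ge d$, Fact~\ref{fact:vc} applies, and on its event $|\sqrt{p_h}-\sqrt{\hat p_h}|\le2\sqrt{\Gamma/n}$ for all $h$. The inequality $\log(\e x)\le x$ at $x=n/(8\lambda d)$ gives
\[
\Gamma\le d\log(16\lambda)+\frac n{8\lambda}+\log\frac8\delta\le\frac n{4\lambda},
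\]
so $2\sqrt{\Gamma/n}\le1/\sqrt\lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:real}: Realizable Bounds}

By Proposition~\ref{prop:Q} and \eqref{eq:below},
\[
\M^{\rlz}_{\pac}\Bigl(\frac1{\psi(\eps)},\delta;\Hc\Bigr)
\le\M^{\rlz}_{k,\rho}(\eps,\delta;\Hc)
\le\M^{\rlz}_{\pac}\Bigl(\frac1{\e\psi(\eps)},\delta;\Hc\Bigr).
\]
As $1/\psi(\eps)\le\eps$, Fact~\ref{fact:real} gives both bounds. For realizable $P$, almost surely every DRERM $\hat h$ has $\hat p_{\hat h}\le\Q(\hat p_{\hat h})=0$. On the event of Lemma~\ref{lem:sqrt} with $\lambda=\e\psi(\eps)$, we then have $p_{\hat h}\le1/(\e\psi(\eps))$, and hence $\Q(p_{\hat h})\le\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}: Agnostic Upper Bound}

By Lemma~\ref{lem:sqrt}, with probability at least $1-\delta$,
\[
\bigl|\sqrt{p_h}-\sqrt{\hat p_h}\bigr|\le\frac1{8\sqrt{\Psi(\eps)}}\qquad\text{for all }h\in\Hc.
\]
On this event, let $\hat h$ be a DRERM and let $h\in\Hc$. We show that $\Q(p_{\hat h})\le\Q(p_h)+\eps$. If $\hat p_{\hat h}\le\hat p_h$, as is always the case for an ERM, then $\sqrt{p_{\hat h}}-\sqrt{p_h}\le1/(4\sqrt{\Psi(\eps)})$, and Lemma~\ref{lem:disc} gives the claim. Otherwise $\hat p_h<\hat p_{\hat h}$ while $\Q(\hat p_h)\ge\Q(\hat p_{\hat h})$, so concavity forces $\Q(\hat p_h)\ge\Q(1)=1$. Lemma~\ref{lem:disc}, applied to $\hat p_h$ and $p_h$, now gives $\Q(p_h)+\eps\ge1\ge\Q(p_{\hat h})$.\qed

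\subsection{Proof of Theorem~\ref{thm:lower}: Agnostic Lower Bound}

If $\Psi(\eps)=\psi(\eps)$, the claim follows from Theorem~\ref{thm:real}, because $\M^{\agn}_{k,\rho}\ge\M^{\rlz}_{k,\rho}$. Assume therefore that $\Psi(\eps)=\psi(1)/\eps^2$, and set
\[
m=\frac1{12\psi(1)},\qquad\gamma=88\eps\le\frac12.
\]

\noindent\emph{A steep chord.}
By \eqref{eq:endpoint}, $\e\psi(1/2)\le4\e\psi(1)\le1/m$. Lemma~\ref{lem:inverse} thus gives $\Q(m)\le1/2$ and $\Q(12m)=1$. The chord of $\Q$ over $[m,12m]$ has slope at least $1/(22m)$, so by concavity
\begin{equation}\label{eq:slope}
\Q(p)-\Q(p')\ge\frac{p-p'}{22m}\qquad\text{for }0\le p'\le p\le m.
\end{equation}

\noindent\emph{The distributions.}
Let $v=(d-1)\vee1$. There are distinct points $x_0,\dots,x_v$ and a label $y_0$ such that $\{h\in\Hc:h(x_0)=y_0\}$ shatters $\{x_1,\dots,x_v\}$. For $d\ge2$, take a shattered set of size $d$. For $d=1$, take any $x_0$; since $|\Hc|\ge3$, two distinct hypotheses agree at $x_0$, and they differ at some $x_1$. For $b\in\{-1,1\}^v$, define a finitely supported distribution by
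\[
P_b(x_0,y_0)=1-m,\qquad P_b(x_i,y)=\frac m{2v}(1+\gamma b_iy)\quad(1\le i\le v,\ y\in\Y).
\]
Under $P_b$, some $h\in\Hc$ has error $p^\star=m(1-\gamma)/2$. A classifier $g$ with $g(x_i)\ne b_i$ for exactly $j$ indices $i\ge1$ has error at least $p^\star+m\gamma j/v$, a number in $[0,m]$. By monotonicity and \eqref{eq:slope}, its robust excess risk is at least $\gamma j/(22v)=4\eps j/v$.

Fix a rule that meets the agnostic guarantee with $n$ samples. Let $E_b$ be the set of samples on which its output satisfies $\hat g(x_i)\ne b_i$ for at most $v/4$ indices. We have shown that
\[
P_b^n(E_b)\ge1-\delta\qquad\text{for every }b.
\]

\noindent\emph{Change of measure.}
Let $\one=(1,\dots,1)$ and $L=\max\{v/8,\log(1/\delta)\}$. The sets $E_{\one}$ and $E_{-\one}$ are disjoint, so $P_{\one}^n(E_{-\one})\le\delta$. The average of $P_{\one}^n(E_b)$ over all $b$ equals $\mathbb P[\mathrm{Bin}(v,1/2)\le v/4]$, which is at most $\e^{-v/8}$ by Hoeffding's inequality. Whichever term defines $L$, some $b$ therefore has $P_{\one}^n(E_b)\le\e^{-L}$. Summing over the common support,
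\[
\sum_z\frac{P_b(z)^2}{P_{\one}(z)}
=1+\frac{|\{i:b_i=-1\}|}{v}\cdot\frac{4m\gamma^2}{1-\gamma^2}\le\e^{6m\gamma^2}.
\]
The Cauchy--Schwarz inequality now gives
\[
\frac14\le P_b^n(E_b)^2\le P_{\one}^n(E_b)\Bigl(\sum_z\frac{P_b(z)^2}{P_{\one}(z)}\Bigr)^n\le\e^{-L+6nm\gamma^2}.
\]
Since $L\ge\log16$, it follows that $6nm\gamma^2\ge L/2$, that is,
\[
n\ge\frac{L}{12m\gamma^2}=\frac{\Psi(\eps)\,L}{88^2}.
\]
Finally, $d\le2v\le16L$, so $L\ge(d+\log(1/\delta))/17$.\qed

\end{document}
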